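# Sharp Breakdown of the Thresholded Proxy in Closed-Form Learning of Gaussian Graphical Model Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Elementary estimators such as DIFFEE soft-threshold a singular sample covariance matrix at a level $v$ and then invert it. We ask how low $v$ can go, and what the inverse estimates on the way down. For a sparse, well-conditioned correlation matrix $\Sigma$ and $p$ polynomially larger than $n$, we determine the smallest eigenvalue of the thresholded matrix and the entries of its inverse. As $v$ decreases, the matrix first becomes singular at
$$nv^2=2\log(p/n)-3\log\log(p/n)-\log(\pi\sigma_*^4)+o_P(1),$$
where $\sigma_*$ is an explicit function of the spectrum of $\Sigma$. Above this level the inverse estimates $(\Sigma-\omega I)^{-1}$ for an explicit shift $\omega>0$. This gives necessary and sufficient conditions on $v$ for DIFFEE to be consistent and to attain the rate $\sqrt{\log p/n}$. In particular, tuning $v$ by invertibility can make DIFFEE inconsistent.

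## 1 Introduction

Many studies compare the dependency structure of the same variables in two groups. For Gaussian graphical models with covariances $\Sigma_c$ and $\Sigma_d$, the target is the differential network $\Delta=\Sigma_d^{-1}-\Sigma_c^{-1}$. Wang, Sekhon and Qi [1] proposed the closed-form estimator DIFFEE,
$$\widehat\Delta=T_{\lambda_n}\!\left([T_v(\widehat\Sigma_d)]^{-1}-[T_v(\widehat\Sigma_c)]^{-1}\right),\tag{1.1}$$
where $T_v(x)=\operatorname{sign}(x)(|x|-v)_+$ acts entrywise.

The inner threshold $v$ is treated in two ways in [1]. The theory takes $v$ large enough to erase all sampling noise. The experiments pick a grid value at which both thresholded matrices are invertible. Invertibility can hold long before the noise is erased, so the theory does not describe this second choice.

In this paper we analyze the range between the two choices. The results are as follows.

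- **Smallest eigenvalue:** We give an asymptotically exact formula for $\lambda_{\min}(T_v(\widehat\Sigma))$ with correlated variables. (Theorem 2.1)
- **Breakdown point:** We locate the loss of positive definiteness, including the additive constant in $nv^2$. The spectral-norm error diverges there, so no bound on that error can locate it. (Corollary 2.2)
- **Bias of the inverse:** The surviving noise acts as a negative ridge of explicit size. (Theorem 2.3)
- **Convergence rate:** We characterize the thresholds at which DIFFEE is consistent and those at which it keeps its rate. (Corollary 2.4)

## 2 Method

Elementary estimators start by asking where maximum likelihood breaks down. We ask the same of its replacement: *where does the proxy $[T_v(\widehat\Sigma)]^{-1}$ break down?*

*Notations:* For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise norms, and $|||\cdot|||$ is the largest absolute row sum. The entrywise product is $\circ$. The variable $g$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $A$, it fails with probability at most $n^{-A}$ for large $n$.

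### 2.1 Background: The Proxy Backward Mapping

Let $x_1,\dots,x_n$ be independent $N_p(0,\Sigma)$ vectors. Put $\widehat\Sigma=n^{-1}\sum_a x_ax_a^T$ and $\Omega=\Sigma^{-1}$. An unknown mean only replaces $n$ by $n-1$.

For $p>n$ the backward mapping $\widehat\Sigma^{-1}$ does not exist. Yang, Lozano and Ravikumar [2] replaced it by $[T_v(\widehat\Sigma)]^{-1}$, building on covariance thresholding [3, 4]. The analyses in [1, 2] require $v$ to exceed $\|\widehat\Sigma-\Sigma\|_\infty$. With the constants in the proof of [1] and unit variances, this means $nv^2>5120\log p$.

### 2.2 Previous Studies of Thresholded Matrices

**Positive definiteness:** Thresholding need not preserve positive definiteness [5, 6], which has motivated constrained estimators [7]. Fan, Liao and Mincheva [8] compute numerically the level above which a thresholded estimate stays positive definite. Corollary 2.2 gives the asymptotics of the corresponding level for $T_v(\widehat\Sigma)$.

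**Kernel random matrices:** For independent variables and a fixed entrywise function, Cheng and Singer [9] found the limiting spectrum when $p\asymp n$, and Fan and Montanari [10] found the limiting norm for odd functions. The papers [11, 12] treat polynomial scalings. Here the function changes with $n$, the matrix is sparse, and the variables are dependent.

**Sparse kernels:** The closest work is by Deshpande and Montanari [13], who bound the norm of soft-thresholded white noise up to unspecified constants. Cao and Zhu [14] prove a semicircle law and eigenvalue bounds for sparse random geometric graphs. To our knowledge, earlier work gives neither the breakdown point nor the inverse in the present setting.

### 2.3 Proposed Calibration of the Threshold

With $t=v\sqrt n$, define the **noise level**
$$\sigma^2=\sigma^2(v)=\frac pn\,\mathbb E\,T_t(g)^2=\frac{2p}{n}\left[(1+t^2)\bar\Phi(t)-t\phi(t)\right].\tag{2.1}$$
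It decreases in $v$, and $\sigma^2\sim4(p/n)\phi(t)/t^3$ as $t\to\infty$.

Let $\lambda_1=\lambda_{\min}(\Sigma)$, and put
$$m(\omega)=\frac1p\operatorname{tr}(\Sigma-\omega I)^{-1},\qquad \Theta(\omega)=\omega-\sigma^2m(\omega),$$
$$\ell(v)=\max_{\omega<\lambda_1}\Theta(\omega),\qquad \sigma_*^2=\max_{0<\omega<\lambda_1}\frac{\omega}{m(\omega)}.\tag{2.2}$$
Then $\ell(v)>0$ exactly when $\sigma^2<\sigma_*^2$. In that case let $\omega_v$ be the smallest root of $\Theta$. These quantities classically describe $\Sigma$ plus an independent Wigner matrix [15, 16]. We prove that they also govern $T_v(\widehat\Sigma)$, which leads to the following rule.

> **Algorithm 1** DIFFEE with an explicit inner threshold (unit variances)
>
> 1. For each group, with sample size $n$, set $v=\sqrt{2\log(p/\sqrt n)/n}$.
> 2. Invert the two thresholded covariance matrices.
> 3. Soft-threshold their difference at $\lambda_n$.

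### 2.4 Analysis of Computational Complexity

Algorithm 1 has the $O(p^3)$ cost of DIFFEE. Its inner threshold depends only on $n$ and $p$, so no invertibility tests over a grid are needed.

### 2.5 Statistical Guarantees

Fix constants $\gamma\in(0,1)$, $q\in[0,1)$ and $\kappa\ge1$. We assume:

**(C-Dim):** $n^{1+\gamma}\le p\le n^{1/\gamma}$.

**(C-Sparse-$\Sigma$):** $\Sigma_{jj}=1$ for all $j$, $\max_i\sum_j|\Sigma_{ij}|^q\le\kappa$ (with $0^0=0$), and $\lambda_1\ge1/\kappa$.

This is the sparsity condition of [1], with fixed radius and unit variances. Let $\bar v=n^{-1/2}\log n$, which eventually exceeds every fixed multiple of $\sqrt{\log p/n}$. Below, $K,\epsilon,A>0$ are arbitrary fixed numbers. The constant $C$ may depend on them and on $\gamma,q,\kappa$.

**Theorem 2.1.** *W.o.p., simultaneously for all $v\le\bar v$ with $\sigma^2(v)\le K$,*
$$\left|\lambda_{\min}(T_v(\widehat\Sigma))-\ell(v)\right|\le\epsilon,\qquad \lambda_{\max}(T_v(\widehat\Sigma))\ge\tfrac{1-\epsilon}{2}\,\sigma^2nv^2-C.$$

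*Proof.* See Section A.3. □

Let $L=\log(p/n)$, and let $\widehat v$ be the largest $v\le\bar v$ at which $T_v(\widehat\Sigma)$ is singular.

**Corollary 2.2.** *W.o.p., $T_v(\widehat\Sigma)$ is positive definite for all $v\le\bar v$ with $\sigma^2\le\sigma_*^2-\epsilon$. It has a negative eigenvalue for all $v\ge\epsilon\sqrt{\log p/n}$ with $\sigma^2\ge\sigma_*^2+\epsilon$. Consequently,*
$$n\widehat v^{\,2}=2L-3\log L-\log(\pi\sigma_*^4)+o_P(1).\tag{2.3}$$

*Proof.* See Section A.3. □

At $\widehat v$, Theorem 2.1 gives $\|T_v(\widehat\Sigma)-\Sigma\|\ge(1-o_P(1))\sigma_*^2L$, which diverges. The large part of the error is positive semidefinite of rank $n$, so it does not harm positivity.

For the inverse we also use the condition of [1, 2]:

**(C-MinInf-$\Sigma$):** $|||\Omega|||\le\kappa$.

**Theorem 2.3.** *Under all three conditions there is $c_1>0$ such that, for large $n$ and with probability at least $1-n^{-A}$, every $v\le\bar v$ with $\sigma^2\le\sigma_*^2-\epsilon$ satisfies*
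$$\left\|[T_v(\widehat\Sigma)]^{-1}-(\Sigma-\omega_vI)^{-1}\right\|_\infty\le C\left(v+\sigma^2n^{-c_1}\right).\tag{2.4}$$
*Moreover, $\sigma^2\le\omega_v\le C\sigma^2$.*

*Proof.* See Section A.4. □

**Corollary 2.4.** *Suppose both groups have $n$ samples and satisfy the three conditions. Let $v\le K\sqrt{\log p/n}$, with $\sigma^2\le\sigma_*^2-\epsilon$ in both groups. For large $n$, the following hold with probability at least $1-n^{-A}$.*

*(a) If $\Delta$ has $k$ nonzero entries and $\lambda_n=C(\sigma^2+\sqrt{\log p/n})$, then*
$$\|\widehat\Delta-\Delta\|_\infty\le2\lambda_n,\qquad\|\widehat\Delta-\Delta\|_F\le2\sqrt k\,\lambda_n,\qquad\|\widehat\Delta-\Delta\|_1\le2k\lambda_n.$$

*(b) If $\Sigma_c=I$ and $\Sigma_d=I+\frac12(e_1e_2^T+e_2e_1^T)$, then for every $\lambda_n\ge0$,*
$$\|\widehat\Delta-\Delta\|_\infty\ge\sigma^2/4-C\sqrt{\log p/n}.$$

*Proof.* See Section A.5. □

Solving (2.1) for $v$ gives Table 1. Its last two conditions are necessary and sufficient, uniformly over the class, within the range of Corollary 2.4. Algorithm 1 meets the last one, and its leading constant cannot be lowered.

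**Table 1:** What each level of the inner threshold provides.

| Property | Condition |
|---|---|
| Positive definite proxy | $nv^2>2L-3\log L-\log(\pi\sigma_*^4)+o(1)$ |
| Entrywise consistency of DIFFEE | $nv^2-2L+3\log L\to\infty$ |
| Entrywise rate $\sqrt{\log p/n}$ | $nv^2\ge2\log(p/\sqrt n)-4\log\log p-O(1)$ |

## 3 Examples

**Independent variables.** For $\Sigma=I$ we have $\ell(v)=1-2\sigma$, $\sigma_*^2=1/4$ and $\omega_v=(1-\sqrt{1-4\sigma^2})/2$. Just before breakdown, the diagonal entries of the proxy are close to $2$, although their true value is $1$.

**One correlated pair.** Let two variables have correlation $\rho\in(0,1)$ and let the rest be independent. Then $\sigma_*^2\to1/4$ for $\rho\le1/2$, and $\sigma_*^2\to\rho(1-\rho)$ for $\rho>1/2$. A single strong correlation therefore changes the constant in (2.3).

**False edges.** When both groups have the same small shift $\omega$, the difference of the limits in (2.4) is
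$$\Delta+\omega(\Omega_c\Delta+\Delta\Omega_c+\Delta^2)+O(\omega^2).$$
A changed edge thus leaks along unchanged edges into entries where $\Delta$ is zero.

## 4 Conclusion

The proxy backward mapping breaks down near $nv^2=2\log(p/n)$, while DIFFEE reaches its rate only near $nv^2=2\log(p/\sqrt n)$. In between, its leading error is an explicit bias. The results are asymptotic, and we report no simulations. They do not cover unequal variances, $p\asymp n$, or thresholds $v=o(\sqrt{\log p/n})$.

## A Appendix: Proofs

### A.1 Derivation: Adding One Sample at a Time

We reveal the samples one by one and smooth the threshold function by the variance still to come, as in Lindeberg's method. After its linear part is removed, the thresholded matrix is nearly a martingale with small increments. We follow its resolvent by the method of characteristics, used for Wigner matrices in [17]. We exclude outliers by combining a moving barrier, as in [18], with high powers of the resolvent, as in [19].

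**Setup.** Fix $v\le\bar v$ with $\sigma^2\le K$, and write $f=T_t$ and $T=T_v(\widehat\Sigma)$. The symbol $\tilde O$ hides powers of $\log n$. Matrix errors are in spectral norm unless stated otherwise. The assumptions give
$$\gamma\log n\le t^2\le\log^2n,\quad p\phi(t)=\tilde O(n\sigma^2),\quad|||\Sigma|||\le\kappa,\quad|\Sigma_{ij}|\le1-\tfrac1\kappa\ \ (i\ne j).\tag{A.1}$$
Fix $0<c_0<\min\{1/6,\ \gamma/(4\kappa),\ (1-q)/2\}$. Let $\tau=n^{-1/3}$, and for $0\le a\le n$ put
$$Z_a=\frac1{\sqrt n}\sum_{b\le a}(x_bx_b^T-\Sigma),\qquad\tau_a^2=\tau^2+1-\frac an,\qquad F_a(z)=\mathbb Ef(z+\tau_ag).$$
Then $F_a'(z)=\psi_a(z)+\psi_a(-z)$, where $\psi_a(z)=\bar\Phi((t-z)/\tau_a)$. Set
$$\alpha=F_0'(0)=\tilde O(n\sigma^2/p),\qquad\chi_a(z)=e^{-(z-t)^2/2\tau_a^2}+e^{-(z+t)^2/2\tau_a^2}.$$
With scalar functions acting entrywise, define
$$M_a=\Sigma+n^{-1/2}\big(F_a(Z_a)-\alpha Z_a\big),\qquad D_a=M_{a+1}-M_a,\qquad B_a=F_a'(Z_a)-\alpha\mathbf 1\mathbf 1^T.$$
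Thus $M_0=\Sigma$ and $B_0=0$.

**Variance schedule.** Let $\beta_a=(p/n)\,\mathbb EF_a'(\sqrt{a/n}\,g)^2$. Along a Brownian path, $F'$ is a martingale with values in $[0,1]$ and mean $\alpha$. Hence $\beta_a$ increases in $a$ and is at most $p\alpha/n$. Itô's isometry and $0\le\mathbb Ef(\tau_0g)^2-\mathbb Ef(g)^2\le\alpha\tau^2$ give
$$\frac1n\sum_{a<n}\beta_a=\sigma^2\big(1+\tilde O(\tau^2)\big).$$
We rescale the $\beta_a$ by this factor so that the left side equals $\sigma^2$. All error terms below absorb the change. Also put $\delta_a=n^{-1-c_0}\tau_a^{-2}$. Since $\sum_a\tau_a^{-2}=\tilde O(n)$, we have $\sum_a\delta_a=\tilde O(n^{-c_0})$.

**Martingale conventions.** Write $\mathbb E_a$ for expectation given $x_1,\dots,x_a$. W.o.p., $\|x_a\|_\infty\le\log n$ and $\|Z_a\|_\infty\le\log n$ for all $a$. If $\|x_{a+1}\|_\infty>\log n$, we discard that increment and stop. This changes conditional moments by less than any power of $n$. We also stop when a previously proved w.o.p. bound first fails.

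We use the matrix Freedman inequality [20]. If a symmetric $p\times p$ martingale starts at zero, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $V$, then its norm ever exceeds $y$ with probability at most $2p\exp(-y^2/(2V+2Ry/3))$. It is therefore $\tilde O(\sqrt V+R)$ w.o.p.

### A.2 Useful Lemmas

**Lemma A.1 (row sums).** *Let $w\in\mathbb C^p$ be deterministic, with bounded entries and average $\bar w$. Let $N$ be a deterministic symmetric matrix with nonnegative entries and $|||N|||\le\kappa$. Take either*

- *$h=F_a'$ and $\varrho=n^{-c_0}$, or*
- *$a=n$, $h=|f|$ and $\varrho=\sigma^2n^{-c_0}+n^{-1/2}$.*

*Write $h_{ij}=h(Z_{a,ij})$. W.o.p., for all $a,i,l$:*

*(a) $\sum_jF_a'(Z_{a,ij})=\tilde O(n)$ and $\sum_j\chi_a(Z_{a,ij})=\tilde O(n\tau_a)$.*

*(b) $n^{-1}\sum_jw_jh_{ij}^2=\bar w\,(p/n)\,\mathbb Eh(\sqrt{a/n}\,g)^2+O(\varrho)$.*

*(c) $n^{-1}\sum_{j,k:\,(l,k)\ne(i,j)}N_{jk}h_{ij}h_{lk}=O(\varrho)$.*

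*Proof.* Put $s=a/n$, $Z=Z_a$ and $J=\{i,l\}$. Condition on the coordinates in $J$ of all samples, and assume $\|Z_{JJ}\|_\infty\le\log n$. Regress the other coordinates on these. The rows of $Z$ indexed by $J$ are then jointly Gaussian, with mean $Z_{JJ}\Sigma_{JJ}^{-1}\Sigma_{J\cdot}$ and covariance
$$(s\Sigma_{JJ}+n^{-1/2}Z_{JJ})\otimes(\Sigma-\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\Sigma_{J\cdot}).$$
This covariance has bounded norm.

Call $j$ *far* if $|\Sigma_{ij}|,|\Sigma_{lj}|\le n^{-1/4}$. The other indices number $O(n^{1/4})$ and contribute $\tilde O(n^{1/4})$ to each unnormalized sum, so we discard them. For far $j,k$, the variables $Z_{ij}$ and $Z_{lk}$ have means $\tilde O(n^{-1/4})$, variances $s+\tilde O(n^{-1/2})$, and covariance $s\Sigma_{il}\Sigma_{jk}+\tilde O(n^{-1/2})$.

If $\sqrt Q$ is a $\Lambda$-Lipschitz function of these rows, Gaussian concentration gives, w.o.p.,
$$|Q-\mathbb EQ|=\tilde O\big(\Lambda\sqrt{\mathbb EQ}+\Lambda^2\big).\tag{A.2}$$

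(a) We have $\tau_a^2+\operatorname{Var}Z_{ij}=1+\tilde O(n^{-1/2})$. Gaussian convolution therefore gives $\mathbb EF_a'(Z_{ij})\le C\phi(t)$ and $\mathbb E\chi_a(Z_{ij})\le C\tau_a\phi(t)$. Both $\sqrt{F_a'}$ and $\sqrt{\chi_a}$ are $C/\tau_a$-Lipschitz. Apply (A.2) and use $\tau_a^{-2}\le n\tau_a$.

(b) By linearity assume $w\ge0$. Represent $Z_{ij}$ as an affine function of $g$ and interpolate linearly to $\sqrt s\,g$. The speed is $\tilde O(n^{-1/4})(1+|g|)$. The derivative of $h^2$ is bounded in absolute value by $C\chi_a/\tau_a$ in the first case and by $2|f|$ in the second. So the two expectations of $h^2$ differ by $\tilde O(n^{-1/4})\phi(t)$, up to a term smaller than any power of $n$. Apply (A.2) with $\mathbb EQ=\tilde O(n\sigma^2)$, and with $\Lambda=C/\tau$ or $\Lambda=C$ respectively.

(c) In both cases $h(z)=\psi(z)+\psi(-z)$ with $\psi$ log-concave, namely $\psi=\psi_a$ or $\psi=(\cdot-t)_+$. Thus $h_{ij}h_{lk}$ is at most the sum of the four terms $\psi(U)^2$ with $U=(\pm Z_{ij}\pm Z_{lk})/2$. Since $(l,k)\ne(i,j)$, (A.1) gives
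$$2\operatorname{Var}U\le s(2-1/\kappa)+\tilde O(n^{-1/2}).$$
Use $\psi_a(z)\le e^{\theta(z-t)+\theta^2\tau_a^2/2}$ and optimize over $\theta\ge0$:
$$\mathbb E\psi_a(U)^2\le\exp\Big(-\frac{(t-\mathbb EU)^2}{\tau_a^2+2\operatorname{Var}U}\Big)\le Ce^{-t^2/(2-1/\kappa)}\le C\phi(t)\,n^{-\gamma/(4\kappa)}.$$
The Gaussian tail gives the same final bound for $(\cdot-t)_+$. Apply (A.2) to $Q=\sum N_{jk}\psi(U)^2$, with $\Lambda$ as in (b). □

**Lemma A.2 (increments).** *Let $\xi=x_{a+1}x_{a+1}^T-\Sigma$, $L_a=n^{-1}B_a\circ\xi$ and $V_{ij}=F_a'(Z_{a,ij})^2/n$. W.o.p., for all $a<n$,*
$$\|B_a\|=\tilde O(\sqrt n),\quad\|L_a\|=\tilde O(n^{-1/2}),\quad\|D_a-L_a\|=\tilde O(n^{-2/3}),\quad\|\mathbb E_aD_a\|\le\delta_a.\tag{A.3}$$
*For every complex symmetric $Y$ determined by $x_1,\dots,x_a$,*
$$\mathbb E_a[D_aYD_a]=\frac1n\operatorname{diag}_i\Big(\sum_jV_{ij}Y_{jj}\Big)+O(\delta_a\|Y\|).\tag{A.4}$$
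*Finally,*
$$T=M_n+\alpha\widehat\Sigma+O(n^{-c_0}).\tag{A.5}$$

*Proof.* **Derivative bounds.** Let $H^\nu=F_a^{(\nu)}(Z_a)$. For $2\le\nu\le6$, the function $\tau_a^{\nu-1}F_a^{(\nu)}$ is a sum of two terms, each a polynomial times $\phi$, evaluated at $(t\pm z)/\tau_a$. Separate the arguments above and below $\log n$ in absolute value. For real $b\in[a,a+1]$ and $|y-z|\le n^{-2/5}$, this gives
$$|F_b^{(\nu)}(y)|=\tilde O(\tau_a^{1-\nu})\big(\chi_a(z)+1/p\big).$$
By Lemma A.1(a), $\|H^\nu\|_\infty=\tilde O(\tau_a^{1-\nu})$ and $|||H^\nu|||=\tilde O(n\tau_a^{2-\nu})$. The same bounds hold at the intermediate points of a Taylor expansion.

**One step.** Since $\partial_aF_a=-F_a''/(2n)$, for $\nu=0,1,2$ the increment of $F_a^{(\nu)}(Z_a)$ is
$$\frac{H^{\nu+1}\circ\xi}{\sqrt n}+\frac{H^{\nu+2}\circ(\xi^{\circ2}-\mathbf 1\mathbf 1^T)}{2n}+\frac{H^{\nu+3}\circ(\xi^{\circ3}-3\xi)}{6n^{3/2}}+\tilde O(n^{-1}\tau_a^{-2-\nu}).\tag{A.6}$$
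Here $\mathbb E\xi_{ij}^2-1=\Sigma_{ij}^2$ and $|\mathbb E\xi_{ij}^3|\le8|\Sigma_{ij}|$, and both have bounded row sums. So the conditional mean of (A.6) is $\tilde O(n^{-1}\tau_a^{-2-\nu})$.

**The cases $\nu=1,2$.** By row sums, the first term of (A.6) is $\tilde O(\sqrt n\,\tau_a^{1-\nu})$ and the rest is $\tilde O(\tau_a^{-\nu})$. For fixed symmetric $H$ and $Y$, Wick's formula gives
$$\mathbb E[(H\circ\xi)Y(H\circ\xi)]_{il}=\sum_{j,k}H_{ij}Y_{jk}H_{kl}\,(\Sigma_{il}\Sigma_{jk}+\Sigma_{ik}\Sigma_{jl}).\tag{A.7}$$
With $Y=I$, this matrix has norm at most $C\max_i\sum_jH_{ij}^2$. Hence the conditional second moment of (A.6) is $\tilde O(\tau_a^{-2\nu})$. Freedman's inequality bounds the total change of $F_a^{(\nu)}(Z_a)$ by $\tilde O(\sqrt n\,\tau^{1-\nu})$. Since $F_0'(0)=\alpha$ and $F_0''(0)=0$, we obtain
$$\|B_a\|=\tilde O(\sqrt n),\qquad\|H^2\|=\tilde O(n^{5/6}).$$

**The case $\nu=0$.** Multiply (A.6) by $n^{-1/2}$ and subtract $\alpha\xi/n$ to obtain $D_a$. The first term becomes $L_a$. For the first two terms, use $\|H\circ yy^T\|\le\|y\|_\infty^2\|H\|$ with $y=x_{a+1}$ and $y=x_{a+1}^{\circ2}$. Bound all remaining terms by row sums. This proves (A.3).

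**Second moments.** Replacing $D_a$ by $L_a$ in (A.4) costs $\tilde O(n^{-7/6})\|Y\|$. Apply (A.7) with $H=B_a/n$. The result is symmetric, so row sums bound its norm. There are three contributions.

- The pairing $\Sigma_{ik}\Sigma_{jl}$ has row sums $\tilde O(n^{-3/2})\|Y\|$, because $\|B_a\|_\infty\le1$ and $\sum_j|B_{a,ij}||Y_{jk}|\le\|B_a\|\|Y\|$.
- In the pairing $\Sigma_{il}\Sigma_{jk}$, replacing $B_a$ by $F_a'(Z_a)$ costs $\tilde O(\alpha/n)\|Y\|$. The terms with $(l,k)=(i,j)$ then give the diagonal matrix in (A.4).
- The other terms of that pairing are $O(n^{-1-c_0})\|Y\|$, by Lemma A.1(c) with $N_{jk}=|\Sigma_{jk}|$.

**The endpoint.** The function $x-T_v(x)$ is $1$-Lipschitz and bounded by $v$. Therefore
$$T=\Sigma+W+E',\qquad W=n^{-1/2}f(Z_n),\qquad|E'_{ij}|\le\min(|\Sigma_{ij}|,2v),\tag{A.8}$$
and $|||E'|||\le\kappa(2v)^{1-q}$. Also $|f-F_n|\le\tau\chi_n$, so replacing $f$ by $F_n$ in $W$ costs $\tilde O(n^{-1/6})$. Since $\alpha\|\Sigma\|=\tilde O(n^{-\gamma})$, (A.5) follows. □

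We now follow the resolvent. Call a deterministic $\omega\in\mathbb C$ **stable** if $G_0=(\Sigma-\omega I)^{-1}$ satisfies, for some fixed $\epsilon_0>0$,
$$\|G_0\|\le1/\epsilon_0,\qquad\sigma^2p^{-1}\operatorname{tr}(G_0G_0^*)\le1-\epsilon_0.$$
Constants may depend on $\epsilon_0$. Put $\eta=n^{-c_0/6}$ and
$$z_a=\omega-\frac{m(\omega)}n\sum_{b<a}\beta_b,\qquad G_a=(M_a-z_aI)^{-1},\qquad P_a=D_a+\frac{\beta_am(\omega)}nI.$$
Then $z_n=\Theta(\omega)$ and $G_{a+1}^{-1}=G_a^{-1}+P_a$.

Suppose $\|G_a\|\le C/\eta$ and $\max_j|G_{a,jj}-G_{0,jj}|\le\Lambda\le1$. Apply (A.4), and Lemma A.1(b) with $w_j=G_{0,jj}$ and with $w_j=1$. This gives the key cancellation
$$\big\|\mathbb E_a[P_aG_aP_a]-\mathbb E_aP_a\big\|\le C\big(\beta_a\Lambda/n+\delta_a/\eta\big).\tag{A.9}$$

Let $\mathcal U$ consist of $e_1,\dots,e_p$ and a unit eigenvector of $\Sigma$ for $\lambda_1$.

**Lemma A.3 (the resolvent is conserved).** *If $\omega$ is stable and $\operatorname{Im}\omega\ge\eta$, then w.o.p., for all $a$ and all $u,u'\in\mathcal U$,*
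$$|u^T(G_a-G_0)u'|\le\eta,\qquad\|G_au\|\le C.$$

*Proof.* Stability gives $\operatorname{Im}z_a\ge\epsilon_0\operatorname{Im}\omega$, so $\|G_a\|\le C/\eta$. Let $\Lambda_a=\max_{u,u'}|u^T(G_a-G_0)u'|$, and stop when $\Lambda_a>\eta$. Before stopping,
$$\|G_au\|^2=\frac{\operatorname{Im}u^TG_au}{\operatorname{Im}z_a}\le\frac{\epsilon_0^{-2}\operatorname{Im}\omega+\eta}{\epsilon_0\operatorname{Im}\omega}\le C.$$
With $G=G_a$ and $P=P_a$,
$$G_{a+1}-G=-GPG+GPGPG-GPGPG_{a+1}PG.$$
By (A.9), the increment of $u^TG_au'$ has conditional mean at most $C(\beta_a\Lambda_a/n+\delta_a/\eta^2)$ in modulus.

By (A.3), this increment is $\tilde O(n^{-1/2})$, and it equals $-(Gu)^TL_a(Gu')+\tilde O(n^{-2/3})$. The first term is a centered Gaussian quadratic form whose matrix has Frobenius norm $O(1/n)$. Freedman's inequality therefore bounds the martingale part by $\tilde O(n^{-1/6})$.

Since $\sum_a\beta_a/n\le K$, the discrete Grönwall inequality gives $\Lambda_a=\tilde O(\eta^4)$ up to and including the stopping time. So w.o.p. the process never stops. □

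**Lemma A.4 (no eigenvalue crosses the barrier).** *If $\omega<\lambda_1$ is real and stable, then $M_n\succ\Theta(\omega)I$ w.o.p.*

*Proof.* Stop at the first $a$ with $\lambda_{\min}(M_a-z_aI)<\eta$. Since $\|P_a\|=o(\eta)$, this matrix is still positive definite at the stopping time.

The point $\omega+i\eta$ is stable. Denote its trajectory by $\tilde z_a,\tilde G_a$, so that $|\tilde z_a-z_a|\le C\eta$. Before stopping, the identity $G_a-\tilde G_a=(z_a-\tilde z_a)G_a\tilde G_a$ and Lemma A.3 give first $\|G_ae_j\|\le C$, and then $|G_{a,jj}-G_{0,jj}|\le C\eta$. Thus (A.9) holds with $\Lambda=C\eta$. Also, (A.4) with $Y=G_a^2$ gives
$$\|\mathbb E_a[P_aG_a^2P_a]\|\le C(\beta_a/n+\delta_a/\eta^2).\tag{A.10}$$

Fix an integer $r\ge2$. Taylor's formula and Hölder's inequality give
$$\operatorname{tr}G_{a+1}^r=\operatorname{tr}G^r-r\operatorname{tr}(G^{r+1}P)+\frac r2\sum_{j=1}^{r+1}\operatorname{tr}(G^jPG^{r+2-j}P)+O_r\big(\|P\|^3\operatorname{tr}G^{r+3}\big).$$
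The terms $j=1$ and $j=r+1$ combine with the linear term to give $r\operatorname{tr}[G^{r+1}(PGP-P)]$. Each other trace in the sum is at most $\operatorname{tr}(G^rPG^2P)$. To see this, diagonalize $G$ and use
$$x^jy^{r+2-j}+y^jx^{r+2-j}\le x^2y^r+y^2x^r\qquad(x,y>0,\ 2\le j\le r).$$
Now (A.9), (A.10) and $\|G\|\le1/\eta$ yield
$$\mathbb E_a\operatorname{tr}G_{a+1}^r\le\big(1+C_r\beta_a/n+C_r\delta_a/\eta^3\big)\operatorname{tr}G_a^r.$$
The product of these factors is bounded, so the stopped trace has expectation at most $C_rp$. If the barrier is reached, that trace exceeds $\eta^{-r}$. This has probability at most $C_rp\eta^r$, and $r$ is arbitrary. □

**Lemma A.5 (restoring the linear part).** *In the setting of Lemma A.3, let $z=\Theta(\omega)$. W.o.p., for all $u,u'\in\mathcal U$,*
$$\left|u^T\big[(T-zI)^{-1}-(\Sigma-\omega I)^{-1}\big]u'\right|\le2\eta.$$

*Proof.* Put $G=G_n$, $G'=(M_{n-1}-zI)^{-1}$, $x=x_n$, $y=G'u$ and $B=B_{n-1}$. The vector $x$ is independent of $G'$ and $B$. By (A.3),
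$$x^TGu=x^Ty-x^TG'L_{n-1}y+\tilde O(\sqrt p\,\eta^{-3}n^{-2/3}).$$
The first term is $\tilde O(\eta^{-1})$ w.o.p. The polynomial $x^TG'L_{n-1}y$ is odd and cubic in $x$, with gradient
$$G'L_{n-1}y+n^{-1}(G'x)\circ B(x\circ y)+n^{-1}y\circ B(x\circ G'x).$$
We have $|||B|||=\tilde O(n)$, and the fixed-order moment norms of $\|G'x\|_\infty$ are $\tilde O(\eta^{-1})$. So the gradient has root mean square norm $\tilde O(\eta^{-2})$. By the Gaussian Poincaré inequality and hypercontractivity, the polynomial is $\tilde O(\eta^{-2})$ w.o.p.

The matrix $G$ is a symmetric function of the samples, so the same bounds hold with any $x_a$ in place of $x_n$. Hence
$$\alpha\|\widehat\Sigma^{1/2}Gu\|^2=\frac\alpha n\sum_a|x_a^TGu|^2=\tilde O\big(\eta^{-6}(n^{-\gamma}+n^{-1/3})\big)=\tilde O(\eta^6).$$
The standard Gaussian bound $\|\widehat\Sigma\|\le Cp/n$ holds w.o.p., and gives $\|\alpha\widehat\Sigma Gu\|=\tilde O(\eta^3)$. By (A.5) and the resolvent identity, $\|(T-zI)^{-1}u-Gu\|=\tilde O(\eta^2)$. Lemma A.3 completes the proof. □

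### A.3 Proof of Theorem 2.1 and Corollary 2.2

The function $\Theta$ is concave on $(-\infty,\lambda_1)$, with $\Theta'\le1$. Its maximizer $\omega_*$ satisfies $\sigma^2m'(\omega_*)=1$, so $\lambda_1-\omega_*\le\sigma$. Every eigenvalue of $\Sigma$ is then within $\kappa+\sigma$ of $\omega_*$. For $\omega\le\omega_*-\epsilon$ it follows that
$$\sigma^2m'(\omega)\le\Big(\frac{\kappa+\sigma}{\kappa+\sigma+\epsilon}\Big)^2.$$
Thus **every real $\omega\le\omega_*-\epsilon$ is stable**.

**Lower bounds.** Apply Lemma A.4 at $\omega_*-\epsilon$ to get $\lambda_{\min}(M_n)\ge\ell(v)-\epsilon$. By (A.5) and $\alpha\widehat\Sigma\succeq0$, we have $\lambda_{\min}(T)\ge\ell(v)-2\epsilon$.

Next, $\widehat\Sigma$ has rank $n$ and trace $(1+o(1))p$. Since $\ell(v)\ge-2\sigma$,
$$\lambda_{\max}(T)\ge(1-o(1))\alpha p/n-C.$$
The second claim of the theorem follows from $\alpha p/n\sim\sigma^2t^2/2$.

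**Upper bound.** Let $z=\ell(v)+\epsilon+iy$, where $y\in(0,1)$ is a small constant. By the subordination theorem [15, 16], every $z$ in the upper half-plane equals $\Theta(\omega)$ for some $\omega$ in that half-plane. Taking imaginary parts gives
$$1-\sigma^2p^{-1}\operatorname{tr}(G_0G_0^*)=y/\operatorname{Im}\omega.$$
Hence $\operatorname{Im}\omega\ge y$ and $|\omega-z|=\sigma^2|m(\omega)|\le\sigma$. So $\omega$ is stable, and it is bounded independently of $y$.

Let $u\in\mathcal U$ be the eigenvector for $\lambda_1$, and put $\theta=u^T(T-zI)^{-1}u$. Lemma A.5 gives $1/\theta=\lambda_1-\omega+o(1)$.

Suppose $\lambda_{\min}(T)\ge\ell(v)+2\epsilon$. The spectral theorem gives $\operatorname{Re}\theta\ge\epsilon|\theta|^2$ and $\operatorname{Im}\theta\le(y/\epsilon)\operatorname{Re}\theta$. For large $n$, therefore, $\operatorname{Re}\omega\le\lambda_1-\epsilon/2$ and $\operatorname{Im}\omega\le Cy$, with $C$ independent of $y$. It follows that
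$$\ell(v)+\epsilon=\operatorname{Re}\Theta(\omega)\le\Theta(\operatorname{Re}\omega)+Cy\le\ell(v)+Cy.$$
This is false for small $y$.

**Uniformity.** All estimates are uniform in the fixed value of $v$. Take a union bound over a grid of mesh $p^{-3}$. Between grid points, use $\|T_v(\widehat\Sigma)-T_{v'}(\widehat\Sigma)\|\le p|v-v'|$ and $|d\ell/d\sigma|=2\sigma m(\omega_*)\le2$. Renaming $\epsilon$ proves Theorem 2.1. □

For the corollary, the bounds $(1-\omega)^{-1}\le m(\omega)\le(\lambda_1-\omega)^{-1}$ give $\lambda_1^2/4\le\sigma_*^2\le1/4$. As a function of $\sigma^2$, $\ell$ vanishes at $\sigma_*^2$ and has slope $-m(\omega_*)\le-1/(\kappa+\sigma)$. Theorem 2.1 thus gives both sign claims when $\sigma^2\le1$.

If $\sigma^2>1$ and $v\ge\epsilon\sqrt{\log p/n}$, take the leading principal submatrix of size $p'=\lfloor p/\sigma^2\rfloor$. Its noise level lies in $[1/2,1]$, and $p'\ge n^{1+\epsilon^2/3}$. It inherits (C-Sparse-$\Sigma$), so it has a negative eigenvalue w.o.p. A union bound covers all $p'$.

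Finally, $\sigma^2(\widehat v)=\sigma_*^2+o_P(1)$. Taking logarithms in $\sigma^2\sim4(p/n)\phi(t)/t^3$ gives (2.3). □

### A.4 Proof of Theorem 2.3

Here $\ell(v)$ is bounded below by a positive constant, so $\|T^{-1}\|\le C$ w.o.p. Since $\Theta'\le1$, we have $\omega_v\le\omega_*-\ell(v)$, and $\omega_v$ is stable. The equation $\omega_v=\sigma^2m(\omega_v)$ now gives $\sigma^2\le\omega_v\le C\sigma^2$.

**Case $\sigma^2\ge\sqrt\eta$.** Apply Lemma A.5 at $\omega_v+i\eta$, where $|\Theta(\omega_v+i\eta)|\le C\eta$. The resolvent identity gives
$$\|T^{-1}-(\Sigma-\omega_vI)^{-1}\|_\infty\le C\eta\le C\sigma^2\sqrt\eta.$$

**Case $\sigma^2<\sqrt\eta$.** Let $E=T-\Sigma$. Freedman's inequality, with (A.3) and with (A.4) at $Y=I$, gives $\|M_n-\Sigma\|=\tilde O(\sigma+n^{-c_0/2})$. Also $\|\alpha\widehat\Sigma\|=\tilde O(\sigma^2)$. So $\|E\|$ and $\|T^{-1}-\Omega\|$ are $O(n^{-c_1})$ for a small $c_1>0$. We use the identity
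$$T^{-1}=\Omega-\Omega E\Omega+\Omega\,(ET^{-1}E)\,\Omega.$$
With probability at least $1-n^{-A-1}$, $\|\widehat\Sigma-\Sigma\|_\infty\le C\sqrt{\log p/n}$. On this event, (A.1) and (C-MinInf-$\Sigma$) give $\|\Omega E\Omega\|_\infty\le Cv$.

Write $E=W+E'$ as in (A.8). Lemma A.1(b) gives $\|We_i\|^2\le C(\sigma^2+v)$, and (A.8) gives $\|E'e_i\|^2\le Cv^{2-q}$. By Cauchy–Schwarz, entrywise,
$$ET^{-1}E=W\Omega W+O(v+\sigma^2n^{-c_1}).$$
Apply Lemma A.1(b,c) with $h=|f|$, $w_j=\Omega_{jj}$ and $N_{jk}=|\Omega_{jk}|$. It shows that $W\Omega W=\sigma^2m(0)I$, up to an entrywise error of the same order. Hence, entrywise,
$$T^{-1}=\Omega+\sigma^2m(0)\Omega^2+O(v+\sigma^2n^{-c_1}).$$
Since $\omega_v=\sigma^2m(0)+O(\sigma^4)$, the first two terms equal $(\Sigma-\omega_vI)^{-1}+O(\sigma^4)$. This proves (2.4) for fixed $v$.

Stability makes $\omega_v$ Lipschitz in $\sigma^2$, so the grid argument of Section A.3 gives uniformity in $v$. □

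### A.5 Proof of Corollary 2.4

Let $\mathcal B$ be the difference of the two inverses in (1.1).

(a) Theorem 2.3 and $\|(\Sigma-\omega_vI)^{-1}-\Omega\|\le C\sigma^2$ give $\|\mathcal B-\Delta\|_\infty\le\lambda_n$. So $\widehat\Delta$ vanishes off the support of $\Delta$, and each other entry has error at most $2\lambda_n$.

(b) Here $\Delta_{11}=1/3$ and $\Delta_{12}=-2/3$. If $\widehat\Delta_{11}\le0$ or $\widehat\Delta_{12}\ge0$, the error is at least $1/3$ and we are done. Otherwise the two shrinkages cancel, and $\widehat\Delta_{11}+\widehat\Delta_{12}=\mathcal B_{11}+\mathcal B_{12}$.

Let $\omega_c,\omega_d$ be the shifts of the two groups. Since $m_d\ge m_c$, we have $\omega_c\le\omega_d$. Also $m_d(\omega_c)-m_c(\omega_c)=O(1/p)$, and $\Theta_d'$ is bounded below on $(-\infty,\omega_d]$ by stability. Thus $\omega_d-\omega_c=O(1/p)$. Theorem 2.3 gives
$$-(\mathcal B_{11}+\mathcal B_{12})=\frac1{1-\omega_c}-\frac1{3/2-\omega_c}+O(v+\sigma^2n^{-c_1}).$$
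By convexity, the main term is at least $\frac13+\frac59\omega_c\ge\frac13+\frac59\sigma^2$. The true value is $\frac13$. One of the two entries therefore has error at least $\frac5{18}\sigma^2-C(v+\sigma^2n^{-c_1})$, which proves the claim for large $n$. □
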